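\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mach}{\mathbf{u}}
\newcommand{\iqr}{\mathrm{iqr}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ax}[1]{\widetilde{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\halve}{\mathsf{Halve}}

\title{Shift Blurring in Hessenberg Shifted QR:\\ Precision Bounds for Large Bulges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the precision needed by an implicit QR sweep that carries $k$ shifts in one bulge. Suppose that $k$ is even and that each sweep repeats one shift or one conjugate pair, chosen by any rule. On the symmetric tridiagonal Toeplitz matrix of order $n\ge1/\delta$, one worst-case rounding error per sweep then prevents rapid $\delta$-decoupling unless about $k\log_2(1/\delta)$ bits are used. In particular, the $O(k\log(n/\delta))$ precision bound of Banks, Garza-Vargas and Srivastava cannot be improved if their degree $k$ steps are chased as single bulges. For strategies which take their shifts from the bottom of the matrix, a second example shows that random errors in the vector that starts the bulge also stall the iteration.

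In the other direction, we prove that large bulge chasing is forward stable at a precision of the same order, when the subdiagonal entries, the eigenvector condition number and the distance from the shifts to the spectrum are controlled. This confirms a conjecture of those authors. Given approximate Ritz values, we also obtain rapid decoupling of well-conditioned matrices, at a precision which matches the leading constant of the lower bound when only the starting vector is rounded.
\end{abstract}

\tableofcontents

\section{Introduction}

Banks, Garza-Vargas and Srivastava \cite{BGVS2} proved that their degree $k$ shifting strategy \cite{BGVS1} converges rapidly in floating point arithmetic. For accuracy $\delta$, eigenvector condition number at most $B$ and eigenvalue gap at least $\Gamma$, their QR steps use $O(k\log\frac{nB}{\delta\Gamma})$ bits. They single out the removal of the factor $k$ as their main open problem.

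Their degree $k$ step is a composition of $k$ single-shift steps. The classical implementation, due to Francis for $k=2$ and to Bai and Demmel \cite{BD} in general, is different. Given a Hessenberg matrix $H$ and $p(z)=(z-s_1)\cdots(z-s_k)$, it forms the vector
\begin{equation}\label{eq:x}
 x=p(H)e_1=x_0e_1+\cdots+x_ke_{k+1},
\end{equation}
conjugates $H$ by a reflector taking $x$ to a multiple of $e_1$, and chases the resulting bulge off the bottom of the matrix. We call this a \emph{sweep}. Sweeps with large $k$ perform badly in experiments, an effect known as \emph{shift blurring}. We consider two questions about it.

\begin{enumerate}
\item \emph{Necessity of High Precision.} The shifts are known to be an ill-conditioned function of the bulge \cite{Wat96,Kre05}. This does not show that convergence suffers, since forward unstable QR steps often converge well \cite{Wat95}, and a strategy could adapt to the errors it has seen. Can blurring hold up every subdiagonal entry for many sweeps?

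\item \emph{Sufficiency of High Precision.} It is conjectured in \cite[Section 1.2]{BGVS2} that roughly $O(k\log(n/\delta))$ bits make a sweep forward stable. The obstacle is that the bulge is rounded again at each of its $n$ positions. Following the proof of the implicit Q theorem costs a division by a subdiagonal entry at each position, and leads to a number of bits proportional to $n$.
\end{enumerate}

We answer both questions affirmatively, with bounds of the same order.

\subsection{Results and Organization}

Write $h_j=H_{j+1,j}$, let $H_{(w)}$ be the trailing $w\times w$ corner of $H$, and let $\mach\le1/2$ be the unit roundoff. The letters $C,c$ denote positive absolute constants. We call $H$ \emph{$\delta$-decoupled} if $|h_j|\le\delta$ for some $j$. To cover aggressive early deflation \cite{BBM} as well, we define
\[
 \res_w(H):=\min\big\{\|v^*(H-z)\| : z\in\bC,\ \|v\|=1,\ v\text{ supported on the last $w$ coordinates}\big\}.
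\]
While $\res_w(H)>\delta$, no Ritz pair from a window of size at most $w$ has residual $\delta$ or less.

Our lower bounds already hold when the whole chase is exact.

\begin{definition}[Rounded Sweep]\label{def:rounded}
A \emph{$\mach$-rounded sweep} replaces each $x_j$ in \eqref{eq:x} by $(1+\zeta_j)x_j$ for some $\zeta_j\in[-\mach,\mach]$, and makes no other error.
\end{definition}

The floating point axioms used in \cite{BGVS2} allow all such executions. A lower bound for rounded sweeps therefore limits every guarantee that can be derived from those axioms.

\paragraph{(i) Stagnation at the Level $\mach^{1/k}$.} Let $A_n$ be the $n\times n$ tridiagonal matrix with zero diagonal and all off-diagonal entries $1/2$. This is the second difference matrix, up to a shift and scaling. It has $\kappa_V(A_n)=1$ and $\gap(A_n)=\Theta(n^{-2})$. Our main result is proved in Section \ref{sec:laplace}.

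\begin{theorem}\label{thm:main}
Let $k$ be even, let $D\ge k$ be an integer, and let $n\ge CD^7\mach^{-1/k}$. Apply $\mach$-rounded sweeps to $A_n$, where the $k$ shifts of each sweep lie in a set $\{s,\bar s\}$ and $s\in\bC$ is chosen anew for each sweep by an arbitrary rule. There are errors, affecting only the entry $x_0$, for which each of the first $\lfloor D/k\rfloor$ iterates $H$ satisfies
\[
 \min_j|h_j|\ge c\,\mach^{1/k}D^{-7}\qquad\text{and}\qquad \res_D(H)\ge c\,\mach^{1/k}D^{-7}.
\]
\end{theorem}

The rule may know the exact eigenvalues and all earlier errors. Take $n\ge1/\delta$ and $D=kT$. If $\mach^{1/k}$ exceeds a large constant times $D^7\delta$, then the theorem applies and excludes $\delta$-decoupling. So a guarantee of $\delta$-decoupling within $T$ such sweeps requires
\begin{equation}\label{eq:bits}
 \log_2(1/\mach)\ \ge\ k\big(\log_2(1/\delta)-7\log_2(kT)-C\big).
\end{equation}

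\begin{remark}[The Strategy of \cite{BGVS2}]
The algorithm of \cite{BGVS2} advances its iterate only by polynomials $(z-s)^k$ with $k$ a power of two. This includes its exceptional shifts and its early decoupling steps. For $n=\lceil1/\delta\rceil$ and $B,1/\Gamma$ polynomial in $n$, both $k$ and its iteration bound are polylogarithmic in $n$. By \eqref{eq:bits}, its single-bulge version needs $\Omega(k\log(n/\delta))$ bits to meet that iteration bound, even on a symmetric input.
\end{remark}

\begin{remark}[Double Shifts]
The case $k=2$ contains the real double-shift step with a conjugate pair or a repeated real shift. For large $n$, its worst-case convergence is only polynomial once the level $\sqrt{\mach}$ is reached.
\end{remark}

\paragraph{(ii) Random Errors and Distinct Shifts.} Call a strategy \emph{local} if each shift $s$ that it applies to a matrix $H$ obeys $|s|\le n\|H_{(n/2)}\|$. The $k$ shifts may now be distinct. For example, they may be any Ritz values of order at most $n/2$, as in the strategies of Francis and of Bai and Demmel. Section \ref{sec:random} shows that random errors are enough to stall such strategies.

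\begin{theorem}\label{thm:random}
Let $k\ge2$ and $\mach\le96^{-k}$, let $n$ be even, and let $0<\delta\le\mach^{1/k}n^{-32}$. There is a real symmetric tridiagonal $n\times n$ matrix, with norm $1$ and gap at least $\delta$, on which the following holds for every local strategy. If the sweeps are $\mach$-rounded, with all $\zeta_j$ independent and uniform on $[-\mach,\mach]$, then with probability at least $1-1/n$ none of the first
\[
 T=\left\lfloor\frac{cn}{k^2\log(1/\delta)}\right\rfloor
\]
sweeps produces a matrix which is $\delta$-decoupled or has $\res_{n/2-1}\le\delta$. Each sweep may be applied to any matrix obtained earlier.
\end{theorem}

For instance, if $\mach=\delta^{(1-\alpha)k}$ with $k$ and $\alpha\in(0,1)$ fixed, then $n\approx\delta^{-\alpha/32}$ gives $\delta^{-\Omega(\alpha)}$ sweeps as $\delta\to0$.

\paragraph{(iii) Forward Stability of a Large Bulge.} For the upper bounds we allow an error of norm $\eps$ at every stage of the chase. We call such a sweep \emph{$\eps$-stable} (Definition \ref{def:stable}). The usual Householder implementation has $\eps=O(n^C\mach)$. Let $\iqr(H,p)$ denote the exact QR step. In Section \ref{sec:stability} we prove the following.

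\begin{theorem}\label{thm:stable}
Let $H$ be Hessenberg with $\|H\|\le1$ and $|h_j|\ge\omega>0$ for all $j$. Let $p$ be monic of degree $k<n$ with roots in the closed unit disk, and let $\ax H$ be the output of an $\eps$-stable sweep. Then there are a unitary $Q$ and an upper triangular $R$ with
\begin{equation}\label{eq:backward}
 \|\ax H-Q^*HQ\|\le n\eps,\qquad \|p(H)-QR\|\le\frac{C^kn^{5/2}}{\omega^{k+1}}\,\eps .
\end{equation}
If moreover $H$ is diagonalizable and the roots of $p$ are at distance at least $\Delta>0$ from its spectrum, then for some diagonal unitary $\Theta$,
\begin{equation}\label{eq:forward}
 \|\ax H-\Theta^*\iqr(H,p)\Theta\|\le\frac{C^kn^3\kappa_V(H)}{\omega^{k+1}\Delta^k}\,\eps .
\end{equation}
\end{theorem}

When $1/\omega$, $1/\Delta$ and $\kappa_V(H)$ are polynomial in $n/\delta$, this gives forward error $\delta$ with $O(k\log(n/\delta))$ bits, as conjectured. The hypothesis concerns all subdiagonal entries, whereas \cite{BGVS2} monitors only the last $k$. If it fails, one can deflate.

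\paragraph{(iv) Convergence at the Threshold.} Section \ref{sec:upper} complements \eqref{eq:bits} with a simplified form of the strategy of \cite{BGVS1}. Ritz values come from a black box, as in \cite{BGVS2}. We treat as exact the scalar computations that place the shifts and compare the results of trial sweeps.

\begin{theorem}\label{thm:upper}
Let $2\le k<n$ and $0<\delta<1/2$, and let $H$ be Hessenberg with $\|H\|\le1/2$ and $\kappa_V(H)\le2^{k-1}$. Suppose that the Ritz values of order $k$ of each iterate are available to within $\delta$. There is a strategy, using only polynomials $(z-s)^k$, which $\delta$-decouples $H$ in $O(k\log(1/\delta))$ sweeps whatever the errors, provided that either
\begin{enumerate}
\item[(a)] the sweeps are $\mach$-rounded and $\mach\le(c\delta)^k$, or
\item[(b)] the sweeps are $\eps$-stable and $\eps\le c^k\delta^{2k+1}\gap(H)/n^3$.
\end{enumerate}
\end{theorem}

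Consider rounded sweeps with a repeated shift of even multiplicity $k=\delta^{-o(1)}$, on this class of matrices. By \eqref{eq:bits} and part (a), the number of bits needed to guarantee decoupling in $O(k\log(1/\delta))$ sweeps is
\[
 (1+o(1))\,k\log_2(1/\delta).
\]
If the chase is rounded as well, part (b) shows that $(2k+1)\log_2(1/\delta)+O(k+\log(n/\gap(H)))$ bits suffice.

\subsection{Related Work}

\noindent\emph{Shift Blurring.} Dubrulle \cite{Dub} observed that large bulges converge poorly. The closest earlier work is that of Watkins \cite{Wat96} and Kressner \cite{Kre05}. Watkins showed that in exact arithmetic the shifts are the finite eigenvalues of a small pencil which travels with the bulge, and he attributed blurring to their ill-conditioning. Section \ref{sec:stability} uses a variant of his pencil. Kressner located the ill-conditioning already in the vector $p(H)e_1$, by relating it to pole placement, and this motivates Definition \ref{def:rounded}. These papers concern the sensitivity of one sweep. We know of no earlier theorem which converts blurring into a lower bound on the number of sweeps, or which proves the conjecture of \cite{BGVS2}.

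\medskip\noindent\emph{Lost Shifts and Slow Convergence.} It is classical that an error $\mach$ moves a $k$-fold root by about $\mach^{1/k}$. It is also familiar that a small shift can vanish when subtracted from a large leading entry; see \cite{DK} for bidiagonal matrices. This is the intuition for the graded example in Section \ref{sec:random}, whose analysis uses a block form of the bidiagonal coordinates of Leite, Saldanha and Tomei \cite{LST}. Parlett and Le \cite{PL} and Mastronardi and Van Dooren \cite{MVD} study the failure of a single step with an accurate shift. Day and Hwang \cite{DH} study fixed points of the practical QR iteration in finite precision.

\medskip\noindent\emph{Logarithmic Precision.} Colbrook \cite{Col} has shown that spectral divide and conquer computes a Schur form in nearly cubic time with $O(\log(n/\delta))$ bits, settling \cite[Problem 3.3]{Simons}. The factor $k$ in \eqref{eq:bits} is thus a cost of the large bulge and not of the eigenvalue problem.

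\subsection{Discussion}

Our lower bounds depend on the number of shifts in one bulge. They leave open the possibility that the single-shift implementation of \cite{BGVS2} needs less precision. They also concern worst-case or random errors. We do not prove that the particular errors made by rounding to nearest cause stagnation, and the polynomial factors are too large to give useful predictions in double precision.

Some restriction on the shifts is to be expected, because a bulge with $k-1$ very distant shifts imitates a single-shift step. Two natural problems remain. One is to close the factor of about two between \eqref{eq:bits} and Theorem \ref{thm:upper}(b). The other is to extend Theorem \ref{thm:random} to random errors throughout the chase.

\section{Preliminaries}\label{sec:prelim}

Norms of vectors and matrices are Euclidean and operator norms, and $\|\cdot\|_F$ is the Frobenius norm. For a polynomial $f$ we put $\|f\|=\max_{|z|=1}|f(z)|$. This bounds each coefficient of $f$, and von Neumann's inequality gives $\|f(H)\|\le\|f\|$ whenever $\|H\|\le1$. The Chebyshev polynomials of the second kind satisfy $U_{l+1}=2zU_l-U_{l-1}$ and $|U_l|\le l+1$ on $[-1,1]$.

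If $f(H)=QR$ is invertible and $R$ has positive diagonal, then $\iqr(H,f):=Q^*HQ=RHR^{-1}$. These steps compose: $\iqr(\iqr(H,f),g)=\iqr(H,fg)$. A \emph{Jacobi matrix} is a real symmetric tridiagonal matrix with positive subdiagonal. The map $\iqr(\cdot,f)$ preserves this class, also for complex $f$. Testing with a left eigenvector of $H_{(n-j)}$ shows that
\begin{equation}\label{eq:res}
 |h_j|\ge\res_w(H)\qquad(n-w\le j\le n-1).
\end{equation}

\paragraph{Rounded Sweeps.} Let $H$ be unreduced, let $\chi_j$ be the monic characteristic polynomial of its leading $j\times j$ corner, and put $\pi_j=h_1\cdots h_j$, with $\chi_0=\pi_0=1$. Since $\chi_j(H)e_1=\pi_je_{j+1}$, the rounded vector equals $\ax p(H)e_1$, where
\begin{equation}\label{eq:effective}
 \ax p=p+\sum_{j=0}^k\zeta_jt_j,\qquad t_j:=\frac{x_j}{\pi_j}\chi_j .
\end{equation}
We call $\ax p$ the \emph{effective polynomial}. By the implicit Q theorem, the sweep returns $Q^*HQ$ with $Q^*\ax p(H)$ upper triangular. If $\ax p(H)$ is invertible, this is $\iqr(H,\ax p)$ up to a diagonal unitary similarity. Such similarities change none of $t_j$, $|h_j|$ and $\res_w$, so we ignore them in the lower bounds.

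The next two lemmas are proved in Appendix \ref{sec:deferred}. The second is a standard estimate \cite{Sun}.

\begin{lemma}[Size of the Blur]\label{lem:blur}
If $\|H\|\le1$ and all $|s_i|\le1$, then $\sum_j|t_j(z)|\le48^k$ for $|z|\le2$.
\end{lemma}

\begin{lemma}[Perturbation of the QR Decomposition]\label{lem:qr}
If $\|M^{-1}\|\|E\|_F\le1/2$, then the unitary factors of $M$ and $M+E$ differ by at most $3\|M^{-1}\|\|E\|_F$ in Frobenius norm. If also $M=I$, then the triangular factor of $I+E$ satisfies $\|R-I\|_F\le4\|E\|_F$.
\end{lemma}

\subsection{Key Definitions and Lemmas from \cite{BGVS1,BGVS2}}

Only Section \ref{sec:upper} uses these. The \emph{potential} is $\psi_k(H)=|h_{n-k}\cdots h_{n-1}|^{1/k}$, and the \emph{Ritz values} of order $k$ are the eigenvalues of $H_{(k)}$. As usual, $\kappa_V(H)$ is the least condition number of a matrix diagonalizing $H$, and $\gap(H)$ is the least distance between two eigenvalues.

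\begin{lemma}[{\cite[Lemma 2.3]{BGVS2}}]\label{lem:var}
For Hessenberg $H$, $\psi_k(H)^k$ is the minimum of $\|e_n^*f(H)\|$ over monic $f$ of degree $k$. It is attained by the characteristic polynomial of $H_{(k)}$.
\end{lemma}

\begin{lemma}[{From \cite[Lemma 6.1]{BGVS2}}]\label{lem:kappa}
If $\gap(H)>0$ and $\|E\|\le\gap(H)/(8n^2\kappa_V(H)^3)$, then $\kappa_V(H+E)\le2\kappa_V(H)$.
\end{lemma}

\section{Stagnation on the Second Difference Matrix}\label{sec:laplace}

Write $A=A_n$. We first show that, whatever the shifts, QR steps of low total degree can decouple $A$ only near the bottom. Next, one rounding error makes $\log|\ax p|$ Lipschitz on the real line. Finally, polynomials with this property cannot decouple $A$ near the bottom either.

\subsection{Away from the Bottom}

\begin{lemma}[No Decoupling in the Interior]\label{lem:interior}
Let $\deg F\le d$, with $F(A)$ invertible, and let $H=\iqr(A,F)$. Then $h_j\ge(d+2)^{-5/2}$ for $1\le j\le n-d-1$.
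\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto $F(A)\,\mathrm{span}(e_1,\dots,e_j)$. This space is spanned by the first $j$ columns of the unitary factor of $F(A)$, so $\|AP-PA\|=h_j$. Put $y_i=Pe_i$ and $y_{n+1}=0$. Since $F(A)$ has bandwidth at most $d$, we have $y_i=0$ for $i>j+d$. For $2\le i\le n$,
\[
 y_{i-1}+y_{i+1}=2PAe_i=2Ay_i+\xi_i,\qquad\|\xi_i\|\le2h_j .
\]
Solving this recurrence downward from $i=j+d+1$ gives
\[
 y_i=\sum_{l=0}^{j+d-i}U_l(A)\,\xi_{i+1+l},\qquad \|y_i\|\le(d+1)(d+2)h_j\qquad(j\le i\le j+d).
\]
Therefore $j=\mathrm{tr}\,P=\sum_i\|y_i\|^2\le(j-1)+(d+2)^5h_j^2$.
\end{proof}

\subsection{The Effect of One Rounding Error}

\begin{lemma}[Blurring a Repeated Shift]\label{lem:lipschitz}
Let $H$ be a Jacobi matrix, let $k$ be even, and let all roots of $p$ lie in $\{a+ib,a-ib\}$ with $a,b\in\bR$. For one of the choices $\zeta_0\in\{0,\mach\}$, the polynomial $\ax p=p+\zeta_0x_0$ has no real zero and satisfies
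\[
 \left|\frac{\ax p\,'}{\ax p}\right|\le\frac{10k^2}{\mach^{1/k}h_1}\qquad\text{on }\bR .
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the spectral measure of $H$ at $e_1$, so that $x_0=\int p\,d\mu$. Put $\xi=\int(\lambda-a)^kd\mu(\lambda)$ and $\rho=(\mach\xi)^{1/k}$. By Jensen's inequality $\xi\ge\|(H-a)e_1\|^k\ge h_1^k$, so $\rho\ge\mach^{1/k}h_1$.

If $|b|\ge\rho/(10k)$, take $\zeta_0=0$. Then $|p'/p|\le k/|b|\le10k^2/\rho$ on $\bR$.

Otherwise take $\zeta_0=\mach$. For real $y$ and any $\varrho\ge\rho$ we have $(|y|+|b|)^{k-1}\le e^{1/10}\max(|y|,\varrho)^{k-1}$, and hence
\begin{equation}\label{eq:near}
 |p(a+y)-y^k|\le k|b|(|y|+|b|)^{k-1}\le\tfrac18(y^k+\varrho^k).
\end{equation}
Integrating \eqref{eq:near} with $\varrho=\xi^{1/k}$ gives $|x_0-\xi|\le\xi/4$, that is, $|\mach x_0-\rho^k|\le\rho^k/4$. Now \eqref{eq:near} with $\varrho=\rho$ gives
\[
 |\ax p(a+y)|\ge\tfrac58(y^k+\rho^k)\ge\tfrac58\max(|y|,\rho)^k .
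\]
Since $|\ax p\,'(a+y)|\le ke^{1/10}\max(|y|,\rho)^{k-1}$, we obtain $|\ax p\,'/\ax p|\le2k/\rho$.
\end{proof}

\subsection{Near the Bottom}

\begin{lemma}[Slowly Varying Polynomials Do Not Deflate]\label{lem:bottom}
Let $0<r\le1$, and suppose that $F$ has no zero on $[-1,1]$ and satisfies $|F'/F|\le1/r$ there. If $n\ge128\pi w^2/r$, then $\res_w(\iqr(A,F))\ge c\,r\,w^{-5/2}$.
\end{lemma}

\begin{proof}
The eigenvalues of $A$ are $\lambda_l=\cos\frac{l\pi}{n+1}$, and the squared last entries of its unit eigenvectors are proportional to $1-\lambda_l^2$. Write $F(A)=QR$ and $H=Q^*AQ$. Then $Qe_n$ is a multiple of $F(A)^{-*}e_n$. A unit vector supported on the last $w$ coordinates has the form $v=f(H)e_n$ with $\deg f<w$. Its spectral measure $\mu$ for $H$ therefore satisfies
\[
 \mu(\{\lambda_l\})\ \propto\ \frac{G(\lambda_l)}{|F(\lambda_l)|^2},\qquad G(\lambda):=(1-\lambda^2)|f(\lambda)|^2 .
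\]
Here $G$ is a real polynomial of degree at most $2w$. We must bound $\int|\lambda-z|^2d\mu$ from below, and we may assume $z\in[-1,1]$.

Let $I=[z-r,z+r]\cap[-1,1]$, $M=\max_IG$ and $\eta=r/(64w^2)$. The length of $I$ is at least $r$, so Markov's inequality for polynomials gives $|G'|\le8w^2M/r$ on $I$. Hence $G\ge M/2$ on a subinterval of $I$ of length $4\eta$. That subinterval contains an interval $I_2$ of length $\eta$ disjoint from $I_1:=(z-\eta,z+\eta)\cap[-1,1]$.

Let $N_i$ be the number of eigenvalues in $I_i$, and let $\alpha_i=\int_{I_i}(1-\lambda^2)^{-1/2}d\lambda$. Then $|N_i-\frac{n+1}{\pi}\alpha_i|\le1$. With $\tau=1-|z|$ we have
\[
 \alpha_2\ge\frac{\eta}{\sqrt{2(\tau+r)}},\qquad \alpha_1\le\frac{6\eta}{\sqrt{\tau+\eta}} .
\]
The first bound holds because $1-\lambda^2\le2(\tau+r)$ on $I$. For the second, use $1-\lambda^2\ge(\tau+\eta)/3$ on $I_1$ if $\tau\ge2\eta$, and $\alpha_1\le2\sqrt{\tau+\eta}$ otherwise. It follows that $\alpha_1/\alpha_2\le6\sqrt{2r/\eta}\le68w$. Also $\frac{n+1}{\pi}\alpha_2\ge n\eta/\pi\ge2$, and so $N_1\le138wN_2$.

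On $I$ the function $|F|^2$ varies by a factor of at most $e^4$. Thus $\mu(I_1)\le276e^4w\,\mu(I_2)$, and the complement of $I_1$ has measure at least $c/w$. We conclude that $\int|\lambda-z|^2d\mu\ge c\eta^2/w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In each sweep choose $\zeta_0$ by Lemma \ref{lem:lipschitz}, and set the other errors to zero. After $t\le D/k$ sweeps the iterate is the Jacobi matrix $\iqr(A,F_t)$, where $F_t$ is the product of the effective polynomials. It has degree at most $D$ and no real zero.

By Lemma \ref{lem:interior}, each of these iterates has $h_j\ge(2D)^{-5/2}$ for $j\le n-D-1$, and in particular for $j=1$. Summing the bounds of Lemma \ref{lem:lipschitz} gives
\[
 |F_t'/F_t|\le\frac Dk\cdot10k^2(2D)^{5/2}\mach^{-1/k}\le57D^{9/2}\mach^{-1/k}=:1/r .
\]
The hypothesis on $n$ allows us to apply Lemma \ref{lem:bottom} with $w=D$, which gives $\res_D\ge c\,\mach^{1/k}D^{-7}$. The remaining subdiagonal entries are covered by \eqref{eq:res}.
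\end{proof}

\section{Stagnation Under Random Errors}\label{sec:random}

The example for Theorem \ref{thm:random} has a cluster of eigenvalues at the bottom which is narrower than $\mach^{1/k}$, and which the effective polynomials cannot resolve. The other eigenvalues increase to $1$ in small geometric steps, so that the matrix cannot split quickly above the cluster.

We may assume $T\ge1$. By taking the constant $c$ in the theorem small, we may then assume that $n$ is large and that $m:=n/2>k+1$. Define
\[
 \sigma=\mach^{1/k}n^{-10},\qquad \lambda_l=e^{-(l-1)\gamma}\quad(1\le l\le m),\qquad J_0=\sigma A_m,\qquad \Lambda_0=\diag(\lambda_1,\dots,\lambda_m)\oplus J_0,
\]
where $\gamma$ is determined by $\lambda_m=3\sigma$. Then $\delta\le\sigma n^{-22}$ and $1/n\le\gamma\le4\log(1/\delta)/n$. In particular $k^2\gamma T\le4c$ is as small as we wish. Each $\lambda_l$ is at distance at least $\sigma/n$ from the other eigenvalues of $\Lambda_0$, and $\gap(\Lambda_0)\ge\sigma/n^2\ge\delta$.

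\subsection{Coordinates for the Iteration}

Let $J$ be a Jacobi matrix with the same spectrum as $J_0$, and let $b\in(0,\infty)^m$. Put
\[
 \Lambda=\diag(\lambda_1,\dots,\lambda_m)\oplus J,\qquad K=\Lambda+\sum_{l\le m}b_le_{l+1}e_l^* .
\]
There is a unique unit lower triangular $L$ with $\Lambda L=LK$ and $Le_l=e_l$ for $l>m$. Its other columns are given by
\begin{equation}\label{eq:L}
 Le_l=e_l+b_l(\Lambda-\lambda_l)^{-1}Le_{l+1},
\end{equation}
where the inverse is taken on the coordinates greater than $l$. Factor $L=QR$ and set
\[
 H(b,J):=Q^*\Lambda Q=RKR^{-1}.
\]
The first expression is symmetric and the second is Hessenberg with positive subdiagonal, so $H(b,J)$ is a Jacobi matrix. This construction is a block version of that in \cite{LST}.

\begin{lemma}[QR Steps in Coordinates]\label{lem:coords}
If $f(\Lambda)$ is invertible, then $\iqr(H(b,J),f)=H(b',\iqr(J,f))$, where
\[
 b_l'=b_l\left|\frac{f(\lambda_{l+1})}{f(\lambda_l)}\right|\quad(l<m),\qquad b_m'=b_m\frac{\|f(J)e_1\|}{|f(\lambda_m)|}.
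\]
\end{lemma}

\begin{proof}
Let $f(\Lambda)=ZW$ be the QR decomposition. Both factors have the block structure of $\Lambda$. The matrices attached to $(b',\iqr(J,f))$ are $\Lambda'=Z^*\Lambda Z=W\Lambda W^{-1}$ and $K'=WKW^{-1}$, and by uniqueness $L'=WLW^{-1}$. Writing $L'=Q'R'$, we find
\[
 f(H(b,J))=Q^*ZWLR^{-1}=(Q^*ZQ')(R'WR^{-1}).
\]
This is a QR decomposition, and conjugating $H(b,J)$ by its unitary factor gives $Q'^*\Lambda'Q'$.
\end{proof}

Call $H(b,J)$ \emph{good} if $\sigma n^{-21}\le b_l\le\sigma n^{-5}$ for all $l$ and $\|J-J_0\|\le\sigma n^{-3}$.

\begin{lemma}[Good Matrices Do Not Deflate]\label{lem:good}
If $H$ is good, then $\|H-\Lambda_0\|\le2\sigma n^{-3}$, $\res_{m-1}(H)>\delta$, and $H$ is not $\delta$-decoupled.
\end{lemma}

\begin{proof}
By \eqref{eq:L} and downward induction, $\|Le_l-e_l\|\le2n^{-4}$. Lemma \ref{lem:qr} then gives $\|R-I\|\le8n^{-7/2}$. The entries $(l+1,l)$ and $(l,l)$ of $HR=RK$ read
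\[
 h_lR_{ll}=R_{l+1,l+1}K_{l+1,l},\qquad (H_{ll}-K_{ll})R_{ll}=R_{l,l+1}K_{l+1,l}-h_{l-1}R_{l-1,l},
\]
with out-of-range terms omitted. Hence $h_l\ge b_l/2>\delta$ for $l\le m$. Since every $K_{l+1,l}\le\sigma$, the diagonal and subdiagonal entries of $H$ and $K$ differ by $O(\sigma n^{-7/2})$. Both $H$ and $\Lambda$ are symmetric tridiagonal, so $\|H-\Lambda\|\le\sigma n^{-3}$. This proves the first claim.

Now let $v\in\bC^m$ have $v_1=0$, let $z\in[-1,1]$, and put $y=(A_m-z)v$. Then $v_{i+1}=2\sum_{l\le i}U_{i-l}(z)y_l$, so Young's convolution inequality gives $\|v\|\le m^2\|y\|$. The optimal $z$ is a Rayleigh quotient and lies in $[-1,1]$. Thus $\res_{m-1}(H)\ge\sigma/m^2-2\sigma n^{-3}>\delta$. By \eqref{eq:res} this also bounds $h_l$ for $l>m$.
\end{proof}

\subsection{Analysis of One Sweep}

\begin{lemma}[A Random Sweep Makes Little Progress]\label{lem:onesweep}
Let $H$ be good, let all shifts have modulus at most $2n\sigma$, and let the $\zeta_j$ be independent and uniform on $[-\mach,\mach]$.
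\begin{enumerate}
\item[(a)] For $l<m$, let $Y_l$ be the larger of $|\ax p(\lambda_{l+1})/\ax p(\lambda_l)|$ and its reciprocal. Then $\E\sqrt{Y_l}\le1+(\log n)/T$.
\item[(b)] With probability at least $1-5kn^{-4}$, we have $|\ax p(z)/\ax p(0)-1|\le Cn^{-5}$ for all $z\in[-3\sigma,3\sigma]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ax p=p+q$ as in \eqref{eq:effective}, and define the deterministic quantities
\[
 M(z)=\mach\max_j|t_j(z)|,\qquad S(z)=|p(z)|+(k+1)M(z).
\]
Since $\|p(H)-\Lambda_0^k\|\le(1+3n\sigma)^k-1\le1/2$, we have $|t_0|=|x_0|\ge1/2$. Hence $S\ge\mach$ everywhere.

\medskip\noindent\emph{Anticoncentration.} For every $z$ and every $\eta>0$,
\begin{equation}\label{eq:smallball}
 \P\big[\,|\ax p(z)|\le\eta S(z)\,\big]\le5k\eta .
\end{equation}
Indeed, if $|p(z)|\ge2(k+1)M(z)$, then $|\ax p(z)|\ge S(z)/3$ always. Otherwise $S(z)\le3(k+1)M(z)$. In that case condition on all errors except the one multiplying the largest $|t_j(z)|$; the probability is at most $\eta S(z)/M(z)$. In particular, $\ax p(H)$ is almost surely invertible.

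\medskip\noindent\emph{Increments.} For $j\le k$, the roots of $\chi_j$ are at least $\lambda_k-2\sigma n^{-3}\ge3/4$. So $|\chi_j'/\chi_j|\le7k$ on $[-0.6,0.6]$, and
\begin{equation}\label{eq:qinc}
 |q(z')-q(z)|\le Ck|z'-z|\,S(z)\qquad\text{for }z,z'\in[-0.6,0.6],\ |z'-z|\le1/k .
\end{equation}
Let $z,z'$ be $\lambda_l,\lambda_{l+1}$ in either order, so that $|z'-z|\le2\gamma z$. We claim that
\begin{equation}\label{eq:inc}
 |\ax p(z')-\ax p(z)|\le Ck\gamma\,S(z).
\end{equation}
Consider $q$ first. If $z\le1/2$, use \eqref{eq:qinc}. If $z>1/2$, then Lemma \ref{lem:blur} and Cauchy's estimate give $|q'|\le48^k\mach\le2^{-k}\le2|p(z)|$ on $[0,1]$. Now consider $p$. If $z\ge2n^2\sigma$, then $|p'/p|\le2k/z$ between $z$ and $z'$, so $|p(z')-p(z)|\le Ck\gamma|p(z)|$. If $z<2n^2\sigma$, then $|p(z')-p(z)|\le k\gamma(4n^2\sigma)^k\le k\gamma\mach$. This proves \eqref{eq:inc}.

\medskip\noindent\emph{Conclusion.} By \eqref{eq:smallball} and \eqref{eq:inc}, $\P[Y_l>1+y]\le Ck^2\gamma/y\le1/(Ty)$ for $y>0$. Therefore
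\[
 \E\sqrt{Y_l}\le1+\int_0^\infty\min\Big(1,\frac1{Ty}\Big)\frac{dy}{2\sqrt{1+y}}\le1+\frac{3+\log T}{2T},
\]
which gives (a). For $z\in[-3\sigma,3\sigma]$ we have $|p(z)-p(0)|\le2(3n\sigma)^k\le n^{-9}\mach$, while \eqref{eq:qinc} gives $|q(z)-q(0)|\le Cn^{-9}S(0)$. Part (b) follows from \eqref{eq:smallball} at $z=0$ with $\eta=n^{-4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Start from $H(b,J_0)$ with all $b_l=\sigma n^{-13}$. It is similar to $\Lambda_0$, so it has the stated norm and gap. Stop the process after $T$ sweeps, or as soon as it produces a matrix which is not good. On a good matrix a local strategy uses shifts of modulus at most $2n\sigma$, by Lemma \ref{lem:good}. So Lemma \ref{lem:onesweep} applies to each sweep performed, conditionally on the past.

Let $\Pi_l$ be the product of the $Y_l$ over all these sweeps. Then $\E\sqrt{\Pi_l}\le n$, so $\P[\Pi_l>n^8]\le n^{-3}$. Outside an event of probability $mn^{-3}+5kTn^{-4}\le1/n$, we therefore have $\Pi_l\le n^8$ for all $l<m$, and the bound in (b) holds in every sweep. Assume this.

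Every matrix produced is obtained from the initial one by the exact step $\iqr(\cdot,F)$, where $F$ is the product of some of the effective polynomials. By Lemma \ref{lem:coords}, its coordinates $b_l$ with $l<m$ lie in $[\sigma n^{-21},\sigma n^{-5}]$. Moreover $|F/F(0)-1|\le Cn^{-4}$ on $[-3\sigma,3\sigma]$. So $b_m$ has changed by a factor of at most $2$, and Lemma \ref{lem:qr} applied to $F(J_0)/F(0)$ gives
\[
 \|\iqr(J_0,F)-J_0\|\le C\sigma n^{-7/2}\le\sigma n^{-3}.
\]
Thus every matrix produced is good, the process runs for all $T$ sweeps, and Lemma \ref{lem:good} completes the proof.
\end{proof}

\section{Forward Stability of Large Bulge Chasing}\label{sec:stability}

Throughout this section $\|H\|\le1$ and the roots of $p$ lie in the closed unit disk, so $\|p\|\le2^k$. We attach the starting vector to $H$ as a column numbered $0$.

\begin{definition}[Stable Sweep]\label{def:stable}
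Let $M_0=[\,2^{-k}p(H)e_1\mid H\,]$, with rows $1,\dots,n$ and columns $0,\dots,n$. An \emph{$\eps$-stable sweep} is a sequence
\[
 M_i=P_i^*M_{i-1}(1\oplus P_i)+E_i,\qquad\|E_i\|\le\eps\qquad(1\le i\le n-1),
\]
with the following two properties. Each $P_i$ is unitary and acts only on coordinates $i,\dots,\min(i+k,n)$. An entry $(M_i)_{rb}$ with $r>b+1$ is zero unless $b\ge i$ and $r\le i+k+1$. The output $\ax H$ is $M_{n-1}$ without column $0$.
\end{definition}

Suppose that the starting vector is formed by $k$ matrix-vector products, that the chase uses Householder reflectors, and that annihilated entries are set to zero. The standard bounds for these operations \cite[Chapters 3 and 19]{Hig} give Definition \ref{def:stable} with $\eps=O(n^C\mach)$, as long as this quantity is small. The error in the starting vector is part of $E_1$.

\subsection{The Polynomial Carried by the Bulge}

Assume for now that $n\eps\le1/2$, so that $\|M_i\|\le2$. Put $Q_i=P_1\cdots P_i$ and $Q=Q_{n-1}$. The square part $\bar M_i$ of $M_i$ satisfies
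\begin{equation}\label{eq:similar}
 \|\bar M_i-Q_i^*HQ_i\|\le n\eps .
\end{equation}
We write $M_i-z$ for the result of subtracting $z$ from the entries with equal row and column index. For $1\le i\le n-1$, let $a=\min(i,n-k)$ and $m=a+k$, and define
\[
 N_i(z)=\begin{pmatrix}(M_i-z)_{a+1:m,\;a:m}\\ (Q_i)_{m,\;a:m}\end{pmatrix},\qquad d_i(z)=\det N_i(z).
\]
This is the bulge pencil of \cite{Wat96}, except that its last row is taken from $Q_i$. With that change it remains defined while the bulge leaves the matrix. Each $d_i$ has degree at most $k$. We also set
\[
 d_0=2^{-k}\pi_{k-1}\,p,\qquad \eta=k4^{k+2}n\eps .
\]
For $|z|=1$, all pencils below have norm at most $4$. Their minors of order $j$ are thus at most $4^j$, and two such determinants of order $j$ differ by at most $j4^{j-1}$ times the distance between the matrices.

\begin{lemma}[Transmission of the Polynomial]\label{lem:transmit}
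For $0\le i<n-k$ we have $\|h_{i+k}d_i-(M_{i+1})_{i+1,i}\,d_{i+1}\|\le\eta$. Moreover $\|d_{n-1}-d_{n-k}\|\le\eta$.
\end{lemma}

\begin{proof}
Fix $i<n-k$ and let $m=i+k$. Give each $Q_j$ a zero column numbered $0$, with $Q_0=I$, and for $j\in\{i,i+1\}$ consider
\[
 L_j(z)=\begin{pmatrix}(M_j-z)_{i+1:m+1,\;i:m+1}\\ (Q_j)_{m+1,\;i:m+1}\end{pmatrix}.
\]
Let $P$ be the restriction of $P_{i+1}$ to coordinates $i+1,\dots,m+1$. Then $L_{i+1}$ differs from $(P^*\oplus1)L_i(1\oplus P)$ only by a submatrix of $E_{i+1}$. Hence $\|\det L_{i+1}-\det L_i\|\le(k+2)4^{k+1}\eps$.

The first column of $L_{i+1}$ vanishes below its first entry, so $\det L_{i+1}=(M_{i+1})_{i+1,i}\,d_{i+1}$. The last row of $L_i$ is $(0,\dots,0,1)$, so
\[
 \det L_i=\det(M_i-z)_{i+1:m+1,\;i:m}.
\]
For $i\ge1$, the last row of this matrix is within $n\eps$ of $h_m(Q_i)_{m,\,i:m}$, by \eqref{eq:similar}. So $\|\det L_i-h_md_i\|\le4^kn\eps$. For $i=0$, note that $p(H)e_1-p(z)e_1$ lies in $(H-z)\,\mathrm{span}(e_1,\dots,e_k)$. A column operation then gives $\det L_0=2^{-k}\pi_kp=h_kd_0$. This proves the first claim.

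For $i\ge n-k$, the unitary $P_{i+1}$ acts within coordinates $n-k+1,\dots,n$. The same invariance of the determinant now applies to $N_i$ itself and gives $\|d_{i+1}-d_i\|\le(k+1)4^k\eps$. There are $k-1$ such stages.
\end{proof}

The next lemma controls each row of $Q^*p(H)$ using a single stage of the chase. This is what prevents the errors from being amplified $n$ times.

\begin{lemma}[Approximate Triangularity]\label{lem:rows}
Suppose that all $|h_j|\ge\omega$.
\begin{enumerate}
\item[(a)] For $1\le b\le n-k$, the first $b-1$ entries of $e_b^*Q^*d_b(H)$ form a vector of norm at most $\eta$, and entry $b$ has modulus at least $\omega^k-\eta$.
\item[(b)] For $b>n-k$, the first $b-1$ entries of $e_b^*Q^*d_{n-1}(H)$ form a vector of norm at most $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $i=b$ in case (a) and $i=n-1$ in case (b), and let $a,m$ be as in the definition of $N_i$. Put $q_l=Q_ie_l$ and $F=\bar M_iQ_i^*-Q_i^*H$. Then $q_b=Qe_b$, $\|F\|\le n\eps$, and $q_l=e_l$ for $l>m$. Rows $a+1,\dots,m$ of $M_i$ vanish to the left of column $a$, and row $m$ of $Q_i$ is supported on columns $a,\dots,m$. Consequently
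\[
 \sum_{l=a}^m(M_i-z)_{rl}\,q_l^*=q_r^*(H-z)+e_r^*F-g_r\quad(a<r\le m),\qquad \sum_{l=a}^m(Q_i)_{ml}\,q_l^*=e_m^*,
\]
where $g_r=\sum_{l>m}(M_i)_{rl}e_l^*$.

The coefficient matrix of this system is $N_i(z)$. Multiply the system by the row $(\alpha_{a+1}(z),\dots,\alpha_m(z),\beta(z))$ of its adjugate which isolates $q_b^*$. The result is an identity between polynomials with row vector coefficients. Apply to it the linear map $\sum v_lz^l\mapsto\sum v_lH^l$, which annihilates each $\alpha_r(z)q_r^*(H-z)$. We obtain
\begin{equation}\label{eq:rowid}
 q_b^*d_i(H)=\sum_re_r^*F\alpha_r(H)-\sum_rg_r\alpha_r(H)+e_m^*\beta(H).
\end{equation}
We have $\deg\alpha_r\le k-1$ and $\|\alpha_r\|\le4^k$, so the first sum has norm at most $\eta$. For the other terms, recall that $e_j^*H^l$ vanishes to the left of column $j-l$, and that its entry in that column is $h_{j-l}\cdots h_{j-1}$.

In case (a), $m=b+k$, so the second sum vanishes in columns $1,\dots,b+1$. Also $\beta=\pm\det(M_i-z)_{b+1:m,\,b+1:m}$ has degree $k$ and leading coefficient $\pm1$. The last term of \eqref{eq:rowid} therefore vanishes to the left of column $b$ and equals $\pm h_b\cdots h_{m-1}$ in column $b$.

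In case (b), $m=n$ and all $g_r=0$. Up to sign, $\beta$ is the minor of $(\ax H-z)_{n-k+1:n,\,n-k:n}$ with column $b$ deleted. As $\ax H$ is Hessenberg, this minor is a constant times $\det(\ax H_{(n-b)}-z)$. So $\deg\beta\le n-b$, and $e_n^*\beta(H)$ vanishes to the left of column $b$.
\end{proof}

\subsection{Backward and Forward Error}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
The first bound in \eqref{eq:backward} is \eqref{eq:similar}, which holds for every $\eps$. Put
\[
 \mu=\frac{\omega^k}{2^{k+2}},\qquad\theta=\frac{2^{k+3}\eta}{\omega\mu}\le\frac{C^kn\eps}{\omega^{k+1}} .
\]
If $n\theta>1$, the second bound holds with $R=0$. So assume $n\theta\le1$, which implies $n\eps\le1/2$ and $\eta\le\omega\mu/2$.

We use the following observation. Let $f$ be monic of degree $k$ with $\|f\|\le2^{k+1}$, let $\deg g\le k$, and suppose that $\|\ell f-g\|\le\eta$ with $|\ell|\ge\omega\mu$. Then the coefficient $\ell'$ of $z^k$ in $g$ satisfies $|\ell'-\ell|\le\eta\le|\ell|/2$, and
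\begin{equation}\label{eq:monic}
 \|g/\ell'-f\|\le\frac{\eta+\eta\|f\|}{|\ell'|}\le\theta .
\end{equation}

We claim that for $0\le i\le n-k$ we can write $d_i=\ell_ip_i$, where $p_i$ is monic of degree $k$, $\|p_i-p\|\le i\theta$ and $|\ell_i|\ge\mu$. This is clear for $i=0$. Given the claim for $i<n-k$, Lemma \ref{lem:transmit} and \eqref{eq:monic} with $\ell=h_{i+k}\ell_i$ show that $d_{i+1}$ has degree $k$ and that $\|p_{i+1}-p_i\|\le\theta$. In particular $\|p_{i+1}\|\le2^{k+1}$. Lemma \ref{lem:rows}(a) now gives $2^{k+1}|\ell_{i+1}|\ge\omega^k-\eta\ge\omega^k/2$, which completes the induction.

One more use of Lemma \ref{lem:transmit} and \eqref{eq:monic} gives $d_{n-1}=\ell_{n-1}p_{n-1}$ with $|\ell_{n-1}|\ge\mu/2$ and $\|p_{n-1}-p\|\le n\theta$. By Lemma \ref{lem:rows}, the part of each row of $Q^*p(H)$ to the left of the diagonal has norm at most $2\eta/\mu+n\theta\le2n\theta$. Taking $R$ to be the upper triangular part of $Q^*p(H)$ gives $\|p(H)-QR\|_F\le2n^{3/2}\theta$. This proves \eqref{eq:backward}.

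For \eqref{eq:forward}, put $E=QR-p(H)$ and $X=\|p(H)^{-1}\|\|E\|_F\le\kappa_V(H)\Delta^{-k}\sqrt n\,\|E\|$. If $X\le1/2$, then by Lemma \ref{lem:qr} the matrix $Q$ is within $3X$ of the unitary factor of $p(H)$ times a diagonal unitary $\Theta$. The forward error is then at most $n\eps+6X$. If $X>1/2$, this bound is trivially true. Since $\Delta\le2$, it implies \eqref{eq:forward}.
\end{proof}

\section{Rapid Decoupling at the Threshold}\label{sec:upper}

The potential and the use of a net of trial shifts come from \cite{BGVS1}. We place a net around every Ritz value, and we argue from the backward error alone. This avoids regularizing the shifts, which would cost additional precision.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\[\halve\]
\textbf{Input:} Hessenberg $H$, and approximations $r_1,\dots,r_k$ to its Ritz values with error at most $\psi:=\psi_k(H)$\\
\textbf{Requires:} $k\ge2$, $\|H\|\le1$, $\kappa_V(H)\le2^k$, $\psi>0$\\
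\textbf{Output:} Hessenberg $\ax H$\\
\textbf{Ensures:} $\psi_k(\ax H)\le\psi/2$
\begin{enumerate}
\item Cover the $k$ disks $\{|z-r_i|\le4\psi\}$ by $N\le9000^2k$ disks of radius $\psi/1000$. Move each center to the nearest point of the closed unit disk.
\item For each center $s$, apply a sweep with $p=(z-s)^k$ to $H$.
\item Output the result of smallest potential.
\end{enumerate}
\end{minipage}}
\medskip

\begin{lemma}[Guarantees for $\halve$]\label{lem:halve}
Suppose that for each sweep in line 2 there are a unitary $Q$ and an upper triangular $R$ with $\|\ax H-Q^*HQ\|\le\beta$ and $\|p(H)-QR\|\le\beta$, where $\beta\le(c\psi)^k$. Then $\halve$ satisfies its guarantee.
\end{lemma}

\begin{proof}
Write $H=V\diag(\lambda_i)V^{-1}$ with $\|V^{-1}\|=1$ and $\|V\|\le2^k$, and put $y=e_n^*V$, so that $\|y\|\ge1$. Let $Z$ equal $\lambda_i$ with probability $|y_i|^2/\|y\|^2$. For the characteristic polynomial $\chi$ of $H_{(k)}$, Lemma \ref{lem:var} gives
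\[
 \E|\chi(Z)|^2=\|e_n^*\chi(H)V\|^2/\|y\|^2\le4^k\psi^{2k}.
\]
So with probability at least $1/2$ we have $|\chi(Z)|\le(3\psi)^k$, and then $Z$ is within $4\psi$ of some $r_i$. Moving a center into the unit disk does not increase its distance to any eigenvalue. Hence some center $s$ satisfies $\P[\,|Z-s|\le\psi/1000\,]\ge1/(2N)$.

Consider the sweep with this $s$, and let $\Pi$ be the coordinate projection onto the indices $i$ with $|\lambda_i-s|\le\psi/1000$. We have $\|e_n^*Q^*p(H)-R_{nn}e_n^*\|\le\beta$. Multiplying on the right by $V\Pi$ gives
\[
 \frac{|R_{nn}|}{\sqrt{2N}}\le|R_{nn}|\,\|y\Pi\|\le2^k\big((\psi/1000)^k+\beta\big).
\]
For $k\ge2$ we have $2^k\sqrt{2N}\,1000^{-k}\le2^{-k-1}$. By Lemma \ref{lem:var},
\[
 \psi_k(\ax H)^k\le\|e_n^*p(\ax H)\|\le\|e_n^*Q^*p(H)\|+k3^{k-1}\beta\le\tfrac12(\psi/2)^k+C^k\beta\le(\psi/2)^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
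Call $\halve$ until the matrix is $\delta$-decoupled. Before that time $\psi_k>\delta$. So if every call succeeds, there are at most $\lceil\log_2(1/\delta)\rceil\le1/\delta$ calls, each making $O(k)$ sweeps. It remains to check the hypotheses of Lemma \ref{lem:halve} for these calls.

In case (a), every iterate is unitarily similar to $H$. By \eqref{eq:effective} and Lemma \ref{lem:blur} we may take $\beta=48^k\mach$.

In case (b), by induction every iterate is within $n\eps/\delta\le c^k\gap(H)/n^2$ of a unitary conjugate of $H$. Its norm is therefore at most $1$, and by Lemma \ref{lem:kappa} its eigenvector condition number is at most $2^k$. By Theorem \ref{thm:stable} with $\omega=\delta$ we may take $\beta=C^kn^{5/2}\delta^{-k-1}\eps$.

In both cases $\beta$ meets the requirement of Lemma \ref{lem:halve} once the constant $c$ in the theorem is small enough.
\end{proof}

\begin{thebibliography}{BGVS22b}

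\bibitem[A+26]{Simons} N.~Amsel et al. Linear systems and eigenvalue problems: open questions from a Simons workshop. arXiv:2602.05394, 2026.

\bibitem[BD89]{BD} Z.~Bai and J.~Demmel. On a block implementation of Hessenberg multishift QR iteration. \emph{Int. J. High Speed Comput.} 1, 1989.

\bibitem[BGVS21]{BGVS1} J.~Banks, J.~Garza-Vargas and N.~Srivastava. Global convergence of Hessenberg shifted QR I: exact arithmetic. arXiv:2111.07976.

\bibitem[BGVS22]{BGVS2} J.~Banks, J.~Garza-Vargas and N.~Srivastava. Global convergence of Hessenberg shifted QR II: numerical stability. arXiv:2205.06810, version of May 2022.

\bibitem[BBM02]{BBM} K.~Braman, R.~Byers and R.~Mathias. The multishift QR algorithm. Part II: aggressive early deflation. \emph{SIAM J. Matrix Anal. Appl.} 23, 2002.

\bibitem[Col26]{Col} M.~J. Colbrook. Schur decomposition with logarithmic precision in cubic time up to logarithmic factors. arXiv:2611.29923, 2026.

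\bibitem[DH04]{DH} D.~M. Day and A.~D. Hwang. Neutrally stable fixed points of the QR algorithm. \emph{Int. J. Numer. Anal. Model.} 1:147--156, 2004.

\bibitem[DK90]{DK} J.~Demmel and W.~Kahan. Accurate singular values of bidiagonal matrices. \emph{SIAM J. Sci. Stat. Comput.} 11, 1990.

\bibitem[Dub91]{Dub} A.~A. Dubrulle. The multishift QR algorithm: is it worth the trouble? Technical report, IBM Palo Alto Scientific Center, 1991.

\bibitem[Hig02]{Hig} N.~J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. SIAM, second edition, 2002.

\bibitem[Kre05]{Kre05} D.~Kressner. On the use of larger bulges in the QR algorithm. \emph{Electron. Trans. Numer. Anal.} 20:50--63, 2005.

\bibitem[LST08]{LST} R.~S. Leite, N.~C. Saldanha and C.~Tomei. An atlas for tridiagonal isospectral manifolds. \emph{Linear Algebra Appl.} 429, 2008.

\bibitem[MVD18]{MVD} N.~Mastronardi and P.~Van Dooren. The QR steps with perfect shifts. \emph{SIAM J. Matrix Anal. Appl.} 39:1591--1615, 2018.

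\bibitem[PL93]{PL} B.~N. Parlett and J.~Le. Forward instability of tridiagonal QR. \emph{SIAM J. Matrix Anal. Appl.} 14, 1993.

\bibitem[Sun91]{Sun} J.-G. Sun. Perturbation bounds for the Cholesky and QR factorizations. \emph{BIT} 31, 1991.

\bibitem[Wat95]{Wat95} D.~S. Watkins. Forward stability and transmission of shifts in the implicit QR algorithm. \emph{SIAM J. Matrix Anal. Appl.} 16, 1995.

\bibitem[Wat96]{Wat96} D.~S. Watkins. The transmission of shifts and shift blurring in the QR algorithm. \emph{Linear Algebra Appl.} 241--243, 1996.

\end{thebibliography}

\appendix
\section{Deferred Proofs from Section \ref{sec:prelim}}\label{sec:deferred}

\begin{proof}[Proof of Lemma \ref{lem:blur}]
Let $W=\diag(\pi_0,\dots,\pi_{n-1})$ and $G=W^{-1}HW$. The matrix $G$ is Hessenberg with unit subdiagonal, and all its entries have modulus at most $1$. We have $x_j/\pi_j=e_{j+1}^*p(G)e_1$. Expand this as a sum over paths of $k$ steps from index $1$ to index $j+1$. Each step raises the index by at most one, so there are at most $\binom{2k-j-1}{k-1}\le4^k$ paths. Each has weight at most $2^k$ in modulus. Finally $|\chi_j(z)|\le3^k$ for $|z|\le2$, so $\sum_j|t_j(z)|\le(k+1)24^k\le48^k$.
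\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:qr}]
Write $M+tE=Q(t)R(t)$ for $t\in[0,1]$. Then $\|R(t)^{-1}\|\le2\|M^{-1}\|$. Differentiating gives
\[
 Q^*\dot Q+\dot RR^{-1}=Q^*ER^{-1}.
\]
The first term is skew-Hermitian, and the second is upper triangular with real diagonal. Hence $\|\dot Q\|_F\le\sqrt2\,\|Q^*ER^{-1}\|_F\le3\|M^{-1}\|\|E\|_F$, and the first claim follows by integration. If $M=I$, then $\|R(1)-I\|_F=\|I+E-Q(1)\|_F\le4\|E\|_F$.
\end{proof}

\end{document}
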